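\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\1{\mathbf{1}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}

\begin{document}
\title{Minimax Rates for Detectors Based on Estimated Priors:\\ Many Hypotheses, Rare Classes and Weak Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study detection among $m$ hypotheses with known densities, when the prior probabilities must be learned from $n$ labeled and $N$ unlabeled samples. For two hypotheses and margin exponent $\alpha$, Jiao, Zhang and Nowak showed that the excess risk decays with exponent $(1+\alpha)/2$ for either kind of data. Their constants depend on the smallest prior probability $\theta$ and the separation $V$ of the densities. For every $m\ge3$, we determine the minimax excess risk jointly in $n,N,m,\theta,V$ and the margin constant, without logarithmic factors. The lower bound only requires $V$ to be bounded away from one and $\theta$ to be at most a small constant times $1/m$. One plug-in detector attains the rate without knowing $\theta$ or the margin parameters. Labeled and unlabeled data turn out to have different exponents. With unrestricted priors, the labeled rate is $(m/n)^{(1+\alpha)/(2+\alpha)}$, whereas the unlabeled rate is $\sqrt{m/(NV^2)}$ for every $\alpha$. We also find the order of the error exponent when $\alpha=\infty$. Two hypotheses obey a different law, which we determine as well, and which answers both open questions of Jiao, Zhang and Nowak.
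\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} receiver may have an accurate model of every signal it can observe and still not know how often each signal is sent. It can estimate these frequencies from training data and substitute them into the Bayes detector. The cost of doing so should depend on how many signals there are, how rare they can be, how much they resemble one another, and whether the training data carry labels. This paper determines that cost.

We begin with the model. A signal $X\in\mathbb R^d$ follows one of the hypotheses
\[H_j:\ X\sim p_j,\qquad j=1,\dots,m.\]
The densities $p=(p_1,\dots,p_m)$ are known. The label $Y$ has unknown prior probabilities $q_j=\P(Y=j)>0$. Write $f_q=\sum_jq_jp_j$ for the density of $X$ and $\eta_j=q_jp_j/f_q$ for the posterior probabilities. The probability of error of a detector $\phi$ exceeds the Bayes error by $\E\ell(X)$, where
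\[\ell(x):=\max_j\eta_j(x)-\eta_{\phi(x)}(x).\]
The training data are $n\ge0$ copies of $(X,Y)$ and $N\ge0$ copies of $X$, all independent. For a trained detector, the \emph{excess risk} $\E\ell$ is averaged over both the training data and a fresh $X$.

Let the \emph{gap} $\gamma(x)$ be the smallest positive number among $\max_l\eta_l(x)-\eta_j(x)$, $1\le j\le m$, and let $\gamma(x)=\infty$ if there is none. Thus $\ell(x)>0$ implies $\ell(x)\ge\gamma(x)$. We use the margin assumption of Mammen and Tsybakov \cite{MT,Tsy}.

\emph{Assumption (MA).} For $0\le\alpha<\infty$ and a constant $C_0\ge1$,
\[\P(\gamma(X)\le t)\le C_0t^\alpha\qquad\text{for all }t>0.\]
For $\alpha=\infty$, we require $\gamma(X)\ge h$ almost surely, where $0<h\le1$.

The \emph{separation} of the densities is
\[V(p):=\inf\Big\{\int\Big|\sum_ja_jp_j\Big|\ :\ \sum_ja_j=0,\ \sum_j|a_j|=1\Big\}.\]
For $m=2$, $V(p)$ is the total variation distance, and (MA) is the assumption of \cite{JZN} with rescaled constants. Given $0\le\theta\le1/m$ and $0\le V\le1$, define
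\[\mathcal P:=\{(p,q):\ \text{(MA) holds},\ \min_jq_j\ge\theta,\ V(p)\ge V\},\qquad \M:=\inf_\phi\sup_{\mathcal P}\E\ell.\]
The infimum runs over all detectors built from $p$ and the training data, whether or not they are plug-in rules.

The closest earlier work is that of Jiao, Zhang and Nowak \cite{JZN}. For $m=2$ and fixed $\theta,V>0$, they obtained the rate $n^{-(1+\alpha)/2}$ for labeled data and the upper bound $O(N^{-(1+\alpha)/2})$ for unlabeled data. They asked whether the latter is optimal, and whether it holds without separation. The problem has older roots in compound decision theory, where Hannan and Van Ryzin \cite{HVR} and Van Ryzin \cite{VR} bounded the regret for fixed densities.

More recently the problem has been studied under the name of label shift. Lipton, Wang and Smola \cite{LWS} and Garg et al.\ \cite{Garg} bound the error of estimated class weights through spectral quantities. Maity, Sun and Banerjee \cite{MSB} give minimax classification rates for two classes with unknown smooth densities and priors bounded away from zero. Their rates contain the exponent $(1+\alpha)/2$ for both kinds of target data. Reeve \cite{Reeve} gives a two-class upper bound with explicit dependence on the total variation distance. Versions of $V(p)$ were used to estimate mixture weights by Kleinberg and Sandler \cite{KS}, Arora et al.\ \cite{Arora} and Bing et al.\ \cite{Bing}. The last of these papers obtains $\ell_1$ error of order $\sqrt{m/(NV^2)}$ when the weights are not too small. To our knowledge, the joint dependence of the excess risk on these parameters under (MA) has not been determined.

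Our answer involves three error scales. Put $u:=NV^2$ and
\begin{equation}\label{eq:eps}
\eps_1:=\Big(\frac nm+\frac um\Big)^{-1/2},\qquad
\eps_2:=\Big(\frac nm+u\theta\Big)^{-1/2},\qquad
\eps_\infty:=\big(n\theta+u\theta^2\big)^{-1/2},
\end{equation}
with $1/0=\infty$. Then $\eps_1\le\eps_2\le\eps_\infty$. They correspond to the mean, root mean square and worst-class relative errors in the prior. The main result, Theorems \ref{thm:lower} and \ref{thm:upper}, is that for $m\ge3$ and $\alpha<\infty$,
\begin{equation}\label{eq:main}
\M\asymp\Psi:=\min\big\{1,\ \eps_1,\ C_0^{1-\beta}\eps_2^{2\beta},\ C_0\,\eps_\infty^{1+\alpha}\big\},\qquad\beta:=\frac{1+\alpha}{2+\alpha}.
\end{equation}
This holds for all sample sizes, uniformly over the parameter range \eqref{eq:range} below. The exponent of \cite{JZN} appears in the last term, which is the smallest when the samples grow and everything else is fixed. The other terms take over when the hypotheses are many or rare.

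Section II constructs the detector and analyzes it without a margin assumption. Section III gives the polynomial and exponential rates. Section IV treats two hypotheses, and Section V compares the regimes. The longer proofs are in the appendices. The letters $c,C$ denote positive constants that may change from line to line.

\section{Convergence Rates in the General Case}
\subsection{Minimax Lower Bound}
If $V=1$ the supports are disjoint, and if $\theta=1/m$ the prior is known. In both cases $\M=0$, so a lower bound must avoid these extremes. We fix any $\bar V\in[0,1)$ and consider the range
\begin{equation}\label{eq:range}
m\ge3,\qquad 0\le V\le\bar V,\qquad 0\le\theta\le\min\Big\{\frac1{2m},\theta_0\Big\},\qquad\theta_0:=\frac{1-\bar V}{512(1+\alpha)}.
\end{equation}
When $\alpha=\infty$, the constant $\theta_0$ is computed with $\alpha=0$.

\begin{thm}\label{thm:genlower}
Let $\alpha=0$, so that (MA) is vacuous. In the range \eqref{eq:range}, $\M\ge c\min\{1,\eps_1\}$, where $c$ depends only on $\bar V$.
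\end{thm}

This is the case $\alpha=0$ of Theorem \ref{thm:lower}.

\subsection{Upper Bound}
We estimate $q$ from unlabeled data by averaging an unbiased kernel, as in \cite{VR}. Kleinberg and Sandler \cite{KS} constructed such a kernel with every coordinate of order $1/V(p)$. We need the same bound on its Euclidean norm. This is an instance of the classical extension property of $2$-summing operators, applied to the inclusion $\ell_1\to\ell_2$ (see \cite{DJT}). We include a direct proof.

\begin{lemma}\label{lem:kernel}
Let $V(p)>0$ and $G:=2/V(p)$. There are measurable functions $g_1,\dots,g_m$ such that $\int g_jp_l=\1_{\{j=l\}}$ and $\sum_jg_j(x)^2\le G^2$ for all $x$.
\end{lemma}
\begin{IEEEproof}
For each $\sigma\in\{-1,1\}^m$ we first find $\psi_\sigma$ with $|\psi_\sigma|\le G$ and $\int\psi_\sigma p_l=\sigma_l$ for all $l$. If $\sigma$ is constant, a constant function works. Otherwise, consider the functional $\sum_la_lp_l\mapsto\sum_l\sigma_la_l$ on the subspace of $L^1$ given by $\sum_la_l=0$. Its norm is at most $G/2$. By the Hahn--Banach theorem it is represented by a function $\psi$ with $|\psi|\le G/2$. Then $\int\psi p_l=\sigma_l+c_\sigma$, where $c_\sigma$ does not depend on $l$. Both signs occur in $\sigma$, so $|c_\sigma|\le G/2$. Take $\psi_\sigma=\psi-c_\sigma$.

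Now set $g_j=2^{-m}\sum_\sigma\sigma_j\psi_\sigma$. The coordinates of a uniformly distributed $\sigma$ are orthonormal. This gives $\int g_jp_l=\1_{\{j=l\}}$, and Bessel's inequality gives $\sum_jg_j^2\le2^{-m}\sum_\sigma\psi_\sigma^2\le G^2$.
\end{IEEEproof}

To choose between the two samples we use a standard empirical form of Bernstein's inequality.

\begin{lemma}\label{lem:bern}
Let $\xi_1,\dots,\xi_k$ be i.i.d.\ with $|\xi_i|\le K$ and $v=\E\xi_1^2$. Let $\bar\xi$ and $\widehat v$ be the sample means of $\xi_i$ and $\xi_i^2$, and define the \emph{width} $\omega:=\sqrt{\widehat v/k}+K/k$. For $y\ge1$, with probability at least $1-4e^{-y}$,
\[|\bar\xi-\E\xi_1|\le C\big(\sqrt y\,\omega+Ky/k\big),\qquad\omega\le C\big(\sqrt{v/k}+K\sqrt y/k\big),\]
where $C$ is an absolute constant.
\end{lemma}
\begin{IEEEproof}
Apply Bernstein's inequality to $\xi_i$ and to $\xi_i^2$, whose variance is at most $K^2v$. With the stated probability,
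\[|\bar\xi-\E\xi_1|\le\sqrt{\frac{2vy}k}+\frac{2Ky}k,\qquad|\widehat v-v|\le\sqrt{\frac{2K^2vy}k}+\frac{K^2y}k\le\frac v2+\frac{2K^2y}k.\]
The second inequality bounds each of $v,\widehat v$ by twice the other plus $4K^2y/k$. Both claims follow.
\end{IEEEproof}

\emph{The detector.} For each $j$ we have two unbiased estimates of $q_j$:
\begin{enumerate}
\item the mean of $\1_{\{Y_i=j\}}$ over the labeled sample, with width $\omega_j^L$ computed using $K=1$;
\item the mean of $g_j(X_i)$ over the unlabeled sample, with width $\omega_j^U$ computed using $K=G$.
\end{enumerate}
Let $\widehat q_j$ be the positive part of the estimate with the smaller width, and set
\[\widehat\phi(x):=\arg\max_j\widehat q_jp_j(x),\]
with ties broken by a fixed rule. An estimate is omitted if its sample is empty, and the second is also omitted if $V(p)=0$. If both are omitted, any detector satisfies the bounds below. Note that $\widehat\phi$ uses only $p$ and the data.

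We write $\|\cdot\|_r$ for the $L^r$ norm over the training data. Put $v_j=\E g_j(X)^2$ and
\[a_j:=\sqrt{q_j/n}+1/n,\qquad b_j:=\sqrt{v_j/N}+G/N,\qquad\delta_j:=\min\{a_j,b_j\},\]
where the quantity belonging to an omitted estimate is infinite. By Lemma \ref{lem:bern}, with probability at least $1-8e^{-y}$,
\[|\widehat q_j-q_j|\le Cy\min\{\omega_j^L,\omega_j^U\}\le Cy^{3/2}\delta_j.\]
Integrating this tail gives, with $C_r$ depending only on $r$,
\begin{equation}\label{eq:coord}
\|\widehat q_j-q_j\|_r\le C_r\delta_j\qquad(r\ge1).
\end{equation}

\begin{lemma}\label{lem:delta}
On $\mathcal P$, each of the following inequalities holds with an absolute constant whenever the $\eps$ on its right side is at most $1/2$:
\[\sum_j\delta_j\le C\eps_1,\qquad\sum_j\min\{\delta_j^2/q_j,\delta_j\}\le C\eps_2^2,\qquad\max_j\delta_j/q_j\le C\eps_\infty.\]
\end{lemma}
\begin{IEEEproof}
The relevant $\eps^{-2}$ is a sum of two terms in \eqref{eq:eps}. The larger term is at least $\eps^{-2}/2\ge2$. If it is the term containing $n$, use respectively
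\[\sum_ja_j\le\sqrt{\frac mn}+\frac mn,\qquad\min\Big\{\frac{a_j^2}{q_j},a_j\Big\}\le\frac4n,\qquad\frac{a_j}{q_j}\le\frac1{\sqrt{n\theta}}+\frac1{n\theta}.\]
The middle bound follows by treating $q_j\ge1/n$ and $q_j<1/n$ separately.

If the larger term contains $u$, then $N\ge u\ge m$, because $\theta\le1/m$. Lemma \ref{lem:kernel} gives $\sum_jv_j\le G^2$, so
\[\sum_jb_j^2\le2G^2/N+2mG^2/N^2\le16/u.\]
Hence $\sum_jb_j\le4\sqrt{m/u}$, $\sum_jb_j^2/q_j\le16/(u\theta)$ and $b_j/q_j\le4/(\theta\sqrt u)$.
\end{IEEEproof}

\begin{thm}\label{thm:genupper}
Suppose only that $\min_jq_j\ge\theta$ and $V(p)\ge V$. For every $m\ge2$, the detector $\widehat\phi$ satisfies
\[\E\ell\le C\eps_1,\qquad\E\ell^2\le C\eps_2^2,\qquad\|\ell(x)\|_r\le C_r\eps_\infty\]
for all $r\ge1$ and all $x$ with $f_q(x)>0$. Here $C$ is absolute and $C_r$ depends only on $r$.
\end{thm}
\begin{IEEEproof}
Since $\ell\le1$, we may assume that the relevant $\eps$ is at most $1/2$. Let $l$ be a Bayes decision at $x$, and suppose $j=\widehat\phi(x)\ne l$. From $\widehat q_jp_j\ge\widehat q_lp_l$ we get
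$q_lp_l-q_jp_j\le|\widehat q_l-q_l|p_l+|\widehat q_j-q_j|p_j$. Therefore
\begin{equation}\label{eq:D}
\ell(x)\le D(x):=\sum_j\eta_j(x)Z_j,\qquad Z_j:=|\widehat q_j-q_j|/q_j.
\end{equation}
We have $\E\eta_j(X)=q_j$ and $\sum_j\eta_j=1$. So \eqref{eq:coord} and Minkowski's inequality give $\E\ell\le C\sum_j\delta_j$ and $\|\ell(x)\|_r\le C_r\max_j\delta_j/q_j$.

For the second moment, write $D=D'+D''$, where $D'$ collects the indices with $\delta_j\le q_j$. Then $\ell\le D'+\min\{1,D''\}$, and Jensen's inequality gives
\[\ell^2\le2\sum_{\delta_j\le q_j}\eta_jZ_j^2+2\sum_{\delta_j>q_j}\eta_jZ_j.\]
Thus $\E\ell^2\le C\sum_j\min\{\delta_j^2/q_j,\delta_j\}$. Lemma \ref{lem:delta} now yields all three claims.
\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:D} averages the relative errors with posterior weights. No union bound over the hypotheses is needed, which is why no factor $\log m$ appears.
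\end{remark}

\section{Faster Convergence Rates under the Margin Assumption}
\subsection{Polynomial Rates}
Let $0\le\alpha<\infty$, and recall $\Psi$ and $\beta$ from \eqref{eq:main}. We start with the lower bound, which is proved in Appendix A.

\begin{thm}\label{thm:lower}
In the range \eqref{eq:range}, for all $n,N\ge0$ and $C_0\ge1$,
\[\M\ge c\,\Psi,\]
where $c>0$ depends only on $\alpha$ and $\bar V$.
\end{thm}

The detector of Section II matches it.

\begin{thm}\label{thm:upper}
For all $m\ge2$ and all $n,N,\theta,V,C_0$, the detector $\widehat\phi$ satisfies
\[\sup_{\mathcal P}\E\ell\le C\,\Psi,\]
where $C$ depends only on $\alpha$.
\end{thm}
\begin{IEEEproof}
The first two terms of $\Psi$ follow from $\ell\le1$ and Theorem \ref{thm:genupper}. For the other two we use comparison arguments of the kind developed by Audibert and Tsybakov \cite{AT}.

For every $t>0$ we have $\ell\le t\1_{\{\gamma\le t\}}+\ell^2/t$. Taking expectations and optimizing over $t$ shows that every detector satisfies
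\begin{equation}\label{eq:interp}
\E\ell\le2C_0^{1-\beta}(\E\ell^2)^\beta.
\end{equation}
With Theorem \ref{thm:genupper}, this gives the third term.

Next, $\ell\le\ell^{2+\alpha}/\gamma^{1+\alpha}$. Applying Theorem \ref{thm:genupper} with $r=1$ and $r=2+\alpha$, we get
\[\|\ell(x)\|_1\le C\eps_\infty\min\{1,(\eps_\infty/\gamma(x))^{1+\alpha}\}.\]
By (MA), the mean of this minimum over $X$ is at most
\[\int_0^1\P\big(\gamma\le\eps_\infty y^{-1/(1+\alpha)}\big)\,dy\le(1+\alpha)C_0\eps_\infty^\alpha.\]
This gives the fourth term.
\end{IEEEproof}

\begin{remark}
With labeled data only, the last term of $\Psi$ is $C_0(n\theta)^{-(1+\alpha)/2}$. The Lipschitz argument of \cite{JZN} gives $n\theta^2$ in place of $n\theta$. Also, the margin constant of the two-point family in \cite[Appendix A]{JZN} grows with $n$. Our lower bounds hold with $C_0$ prescribed.
\end{remark}

\subsection{Exponential Rates}
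Now let $\alpha=\infty$, and put $\Psi_\infty:=\min\{1,\eps_1,\eps_2^2/h\}$.

\begin{thm}\label{thm:exp}
In the range \eqref{eq:range}, for all $n,N\ge0$ and $0<h\le1/2$,
\[c\,\Psi_\infty e^{-Ch^2(n\theta+NV^2\theta^2)}\le\M\le C\,\Psi_\infty e^{-ch^2(n\theta+NV^2\theta^2)},\]
where the constants depend only on $\bar V$. The upper bound holds for all $m\ge2$ and all $\theta,V,h$, with absolute constants.
\end{thm}
\begin{IEEEproof}
The lower bound is proved in Appendix A. For the upper bound, discard the unlabeled sample if $u\le n$. Otherwise, discard the labeled sample if $n\le u\theta$. This changes each scale in \eqref{eq:eps} by a factor of at most $\sqrt2$. So we may assume that $N=0$, or $n=0$, or $u\theta<n<u$. We use $\widehat\phi$ on the retained data.

Since $\ell\le\ell^2/h$, Theorem \ref{thm:genupper} gives $\E\ell\le C\Psi_\infty$. It remains to treat the case where $h/\eps_\infty$ exceeds a large absolute constant. We claim that for $y\ge1$, with probability at least $1-8e^{-y}$,
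\begin{equation}\label{eq:tail}
Z_j\le C(\eps_\infty\sqrt y+\eps_\infty^2y).
\end{equation}
If $n=0$, this follows from Hoeffding's inequality, because $|g_j|\le2/V$. In the other two cases $\eps_\infty^{-2}\le2n\theta$, and $G/N\le2/u\le2/n$ whenever unlabeled data are retained. The selected width is at most $\omega_j^L$, so Lemma \ref{lem:bern} gives
\[|\widehat q_j-q_j|\le C(\sqrt y\,\omega_j^L+y/n)\le C(\sqrt{yq_j/n}+y/n).\]
This proves \eqref{eq:tail}.

By integration and Minkowski's inequality, $\|D(x)\|_r\le C(\eps_\infty\sqrt r+\eps_\infty^2r)$ for all $r\ge1$, with $C$ absolute. Choose $r=ch^2/\eps_\infty^2\ge1$, with $c$ so small that this bound is at most $h/e$. Markov's inequality gives $\P(D(x)\ge h)\le e^{-r}$. Now $\ell\le\min\{D,D^2/h\}\1_{\{D\ge h\}}$. The Cauchy--Schwarz inequality, \eqref{eq:coord} and Jensen's inequality therefore yield
\[\|\ell(x)\|_1\le Ce^{-r/2}\min\Big\{\sum_j\eta_j(x)\frac{\delta_j}{q_j},\ \frac1h\sum_j\eta_j(x)\frac{\delta_j^2}{q_j^2}\Big\}.\]
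In the present case $\eps_\infty$ is small, so all parts of Lemma \ref{lem:delta} apply and $\delta_j\le q_j$ for every $j$. Averaging over $X$ gives $\E\ell\le Ce^{-r/2}\Psi_\infty$.
\end{IEEEproof}

\begin{remark}
For labeled data, the exponent in \cite[Theorem 5]{JZN} has order $n\theta^2h^2$. Theorem \ref{thm:exp} raises it to order $n\theta h^2$.
\end{remark}

\section{Convergence Rates with Two Hypotheses}
The proof of Theorem \ref{thm:lower} hides the difference between two rare hypotheses under a third, common one. This is impossible when $m=2$, and the rate is different. Define
\[\Phi:=\min\big\{(n+N)^{-\beta},\ (n\theta+NV^2\theta^2)^{-(1+\alpha)/2}\big\}.\]

\begin{thm}\label{thm:binary}
Let $m=2$, $0<\alpha<\infty$, $C_0>1$ and $\bar V<1$. There are $\theta_1,c,C>0$, depending only on $\alpha,C_0,\bar V$, such that
\[c\big(\Phi+e^{-C(n+NV^2)}\big)\le\M\le C\big(\Phi+e^{-c(n+NV^2)}\big)\]
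whenever $0\le\theta\le\theta_1$, $0\le V\le\bar V$ and $n+N\ge1$.
\end{thm}

Appendix B contains the proof.

\begin{remark}
The case $n=0$ answers the two questions in \cite[Section V]{JZN}. For fixed $\theta\in(0,\theta_1]$ and $V\in(0,\bar V]$, the rate $N^{-(1+\alpha)/2}$ is minimax-optimal. The separation assumption cannot be removed, since $\M\to0$ if and only if $NV^2\to\infty$.
\end{remark}

\section{Final Remarks}
Table I lists some consequences of Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:binary}. Here $\alpha\in(0,\infty)$, $C_0>1$ and $V\in(0,1)$ are fixed, and the sample size is at least $m$.

\begin{table}[ht]
\caption{Order of the Minimax Excess Risk, with $\beta=(1+\alpha)/(2+\alpha)$}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
\hline\hline
Setting & Labeled data only & Unlabeled data only\\ \hline
$m=2$, $\theta$ small and fixed (as in \cite{JZN}) & $n^{-(1+\alpha)/2}$ & $N^{-(1+\alpha)/2}$\\
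$m=2$, $\theta=0$ & $n^{-\beta}$ & $N^{-\beta}$\\
$m\ge3$, $\theta=0$ & $(m/n)^{\beta}$ & $(m/N)^{1/2}$\\
$m\ge3$, $\theta=\theta_0/m$ & $(m/n)^{(1+\alpha)/2}$ & $\min\{(m/N)^\beta,(m^2/N)^{(1+\alpha)/2}\}$\\ \hline
\end{tabular}
\end{table}

In the first two rows, losing the labels costs only a constant factor. With three hypotheses and unrestricted priors, it removes the whole benefit of the margin assumption. By Theorem \ref{thm:exp}, this remains true for $\alpha=\infty$. Even when every prior is at least of order $1/m$, the exponent $(1+\alpha)/2$ sets in only when $N$ reaches order $m^{2+2/\alpha}$. With labels it sets in when $n$ reaches order $m$.

We have not determined the sharp constants in the exponents, or the behavior as $V\to1$. For $m=2$, our matching bounds cover $0<\alpha<\infty$ with $C_0$ fixed. All results concern sample size, and we make no claim about the cost of computing the kernel in Lemma \ref{lem:kernel}.

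\appendices
\section{Proof of Theorem \ref{thm:lower} and of the Lower Bound in Theorem \ref{thm:exp}}
We follow Assouad's method and use two standard facts \cite[Chapter 2]{TsyBook}. First, $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)$. Second, for every event $E$, the Bretagnolle--Huber inequality gives
\begin{equation}\label{eq:BH}
P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.
\end{equation}
All densities below are constant on disjoint unit cubes, which we call cells, and vanish elsewhere. Both lower bounds come from the next lemma. Up to constants, $\tau$ is the gap on the cells where the decision is difficult, and $W$ is their total probability.

\begin{lemma}\label{lem:family}
Assume \eqref{eq:range}. Let $\tau,W\in(0,1]$ satisfy $W\tau\le\eps_1$ and $W\tau^2\le\eps_2^2$. Suppose also that $W\le C_0\tau^\alpha$ if $\alpha<\infty$, and that $\tau\ge2h$ if $\alpha=\infty$. Then
\[\M\ge c\,W\tau\exp(-C\tau^2/\eps_\infty^2),\]
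with constants depending only on $\alpha$ and $\bar V$.
\end{lemma}
\begin{IEEEproof}
If $\alpha=\infty$, read $\alpha$ as $0$ in all constants. Put $\lambda=(1-\bar V)/4$ and $\kappa=2\theta_0=\lambda/(64(1+\alpha))$, and let
\[t=\frac\tau2,\qquad s=\max\Big\{2\theta,\frac{\kappa W}m\Big\},\qquad k=\max\Big\{1,\Big\lfloor\frac{\kappa W}{3s}\Big\rfloor\Big\},\qquad w=\frac{\lambda\kappa W}{6\cdot2^\alpha ks}.\]
Then $k\le m/3$, so $2k+1\le m$. Moreover,
\begin{equation}\label{eq:ks}
\kappa W/6\le ks\le\max\{2\theta,\kappa W\}\le\kappa,\qquad w\le\lambda\le1-V.
\end{equation}

\emph{1. Construction.} There are three kinds of hypotheses.
\begin{itemize}
\item For $1\le i\le k$ there is a pair $(i,+),(i,-)$. Hypothesis $(i,\pm)$ puts mass $w$ on a cell $A_i$, mass $(1-w\pm V)/2$ on a cell $B_i^+$, and mass $(1-w\mp V)/2$ on a cell $B_i^-$.
\item A background hypothesis, indexed by $0$, puts mass $\lambda/(2k)$ on each $B_i^\pm$ and mass $1-\lambda$ on a private cell.
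\item Each remaining hypothesis is supported on its own private cell.
\end{itemize}
The densities are fixed, and only the prior varies. For $\sigma\in\{-1,1\}^k$, give $(i,\pm)$ the prior $s(1\pm\sigma_it)$. Give each hypothesis of the third kind the prior $1/(2m)$. The background receives the remainder $q_0\ge1/2-2\kappa\ge1/4$, which does not depend on $\sigma$. All priors are positive and at least $\theta$.

\emph{2. Separation.} Let $a\in\mathbb R^m$, and let $a_\pm$ be the coefficients of one pair. Their combination has $L^1$ norm on $B_i^+\cup B_i^-$ equal to
\[\max\{(1-w)|a_++a_-|,\ V|a_+-a_-|\}\ge V(|a_+|+|a_-|).\]
Adding the background reduces the total norm on the $B$ cells by at most $\lambda|a_0|$. It also contributes $(1-\lambda)|a_0|$ on its private cell. Since $1-2\lambda\ge V$, we obtain $\int|\sum_ja_jp_j|\ge V\sum_j|a_j|$. Hence $V(p)\ge V$.

\emph{3. Margin.} Each $A_i$ has probability $2sw$, gap $t$, and unique Bayes decision $(i,\sigma_i)$. The cell $B_i^\pm$ has probability
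\begin{equation}\label{eq:Bmass}
b+s(1-w\pm\sigma_itV),\qquad b:=\frac{q_0\lambda}{2k}\ge\frac\lambda{8k}.
\end{equation}
The pair contributes at most $2s$ to this. So the background is the Bayes decision there, with gap at least
\[\frac{b-2s}{b+2s}\ge1-\frac{32ks}\lambda\ge\gamma_0:=1-\frac1{2(1+\alpha)}\ge\frac12.\]
The private cells have gap $1$. If $\alpha=\infty$, all gaps are at least $t\ge h$, so (MA) holds.

If $\alpha<\infty$, it suffices to check (MA) at the levels $t$, $\gamma_0$ and $1$. The $A$ cells have total probability $2ksw\le2^{-\alpha}W\le C_0t^\alpha$. The $A$ and $B$ cells together have probability at most $\lambda+2\kappa\le1/2$, and $\gamma_0^\alpha\ge\gamma_0^{1+\alpha}\ge1/2$ by Bernoulli's inequality. Finally $C_0\ge1$. Thus every member of the family lies in $\mathcal P$.

\emph{4. Divergence.} Change one coordinate $\sigma_i$. For one labeled observation, the KL divergence equals that between the two priors. It is at most $8st^2/(1-t^2)\le11st^2$. For one unlabeled observation, only the two probabilities \eqref{eq:Bmass} change, each by $2stV$. So the divergence is at most $8s^2t^2V^2/b\le64ks^2t^2V^2/\lambda$.

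We have $s\le2\theta+W/m$, and \eqref{eq:ks} gives $ks\le2\theta+W$. Hence $ks^2\le4\theta^2+4\theta W+W^2/m$. The divergence for the whole training set is therefore at most
\[C\tau^2(ns+uks^2)\le C\Big(\frac{\tau^2}{\eps_\infty^2}+\frac{W\tau^2}{\eps_2^2}+\frac{W^2\tau^2}{\eps_1^2}\Big)\le C\Big(\frac{\tau^2}{\eps_\infty^2}+2\Big)=:J.\]

\emph{5. Excess risk.} Fix any trained detector $\phi$ and a point $x\in A_i$. Pair the sign vectors that differ only at $i$, and apply \eqref{eq:BH} to each pair. The average over $\sigma$ of $\P_\sigma(\phi(x)\ne(i,\sigma_i))$ is then at least $e^{-J}/4$. Each such error has $\ell(x)\ge t$. Integrating over the $A$ cells gives
\[\M\ge2ksw\cdot t\cdot e^{-J}/4=cW\tau e^{-J}.\]
\end{IEEEproof}

To prove Theorem \ref{thm:lower}, take
\[\tau=\max\{\Psi,(\Psi/C_0)^{1/(1+\alpha)}\},\qquad W=\Psi/\tau.\]
Then $\tau,W\in(0,1]$, $W\le C_0\tau^\alpha$ and $W\tau=\Psi\le\eps_1$. If $\tau=\Psi$, then $W\tau^2=\Psi^2\le\eps_2^2$ and $\tau\le\eps_\infty$. Otherwise $\Psi=C_0\tau^{1+\alpha}=C_0^{1-\beta}(W\tau^2)^\beta$, and the same two inequalities follow from the definition of $\Psi$. Lemma \ref{lem:family} gives $\M\ge c\Psi$.

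For Theorem \ref{thm:exp}, take $\tau=\max\{\Psi_\infty/2,2h\}$ and $W=\Psi_\infty/(2\tau)$. Then $\tau,W\in(0,1]$, $W\tau\le\eps_1$, and $W\tau^2=\max\{\Psi_\infty^2/4,h\Psi_\infty\}\le\eps_2^2$. Since $\tau^2/\eps_\infty^2\le1+4h^2/\eps_\infty^2$, Lemma \ref{lem:family} gives the stated bound.

\section{Proof of Theorem \ref{thm:binary}}
In this appendix $q$ is the scalar prior of $H_1$, and $f_q=qp_1+(1-q)p_2$. Constants may depend on $\alpha,C_0,\bar V$. We write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The total variation distance is at most $H$.

\subsection{Lower Bound}
Put $\lambda=(1-\bar V)/4$. Since $C_0>1$, we can choose $\kappa\in(0,\lambda/8]$ such that $\gamma_0:=1-4\kappa/\lambda$ satisfies $C_0\gamma_0^\alpha\ge1$. Set $\theta_1=\kappa/2$. For $0<s\le\kappa$ and $0\le w\le1/2$, let $a=ws/(1-s)$. On three cells $(A,B^+,B^-)$, use the masses
\begin{align*}
p_1&:\ \big(w,\ (1-w)(1+V)/2,\ (1-w)(1-V)/2\big),\\
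p_2&:\ \big(a,\ (1-a)(1-V)/2,\ (1-a)(1+V)/2\big).
\end{align*}
Since $a\le2\lambda w$, the masses on $B^-$ differ by $V+[w(1-V)-a(1+V)]/2\ge V$. So $V(p)\ge V$. On each $B$ cell, both masses are at least $\lambda$, and they differ by at most $V+w$. In particular, if one hypothesis has prior at most $2\kappa$, then the other is the Bayes decision on both $B$ cells, with gap at least $\gamma_0\ge1/2$.

\emph{1. Exponential term.} Take $w=0$ and $q\in\{\kappa,1-\kappa\}$. Both models lie in $\mathcal P$, and their Bayes decisions are opposite on the $B$ cells. The KL divergence between the laws of the training data is at most $C(n+u)$. By \eqref{eq:BH}, $\M\ge ce^{-C(n+u)}$.

\emph{2. Polynomial term.} Take
\[t=\tfrac12\min\{(n+N)^{-1/(2+\alpha)},\eps_\infty\},\qquad W=\tfrac\kappa2(t/3)^\alpha,\qquad s=2\max\{\theta,W\},\qquad w=W/s,\]
and use the two priors $q=s(1\pm t)\in[\theta,2\kappa]$. The probability of $A$ lies in $[W/2,3W]$, and
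\[qw-(1-q)a=\pm Wt/(1-s).\]
So the Bayes decisions on $A$ are opposite, and the gap there is at least $t/3$. Since $3W\le(t/3)^\alpha$, both models satisfy (MA).

Bounding KL by $\chi^2$ cell by cell, the divergence for the training set is at most
\[Ct^2\big(ns+NW+Ns^2(V+w)^2\big)\le Ct^2\big(\eps_\infty^{-2}+(n+N)W\big)\le C.\]
By \eqref{eq:BH}, $\M\ge cWt\ge c\Phi$. Averaging the two lower bounds proves the claim.

\subsection{Upper Bound}
Theorem \ref{thm:upper} already gives $\M\le C\eps_\infty^{1+\alpha}$. It therefore suffices to construct a detector with
\begin{equation}\label{eq:goal}
\E\ell\le C(n+N)^{-\beta}+Ce^{-c(n+u)}.
\end{equation}
For the known densities $p$, let $\mathcal Q$ be the set of $q\in(0,1)$ for which (MA) holds.

\begin{lemma}\label{lem:hell}
There is $c_0>0$ with the following property. If $q,q'\in\mathcal Q$ and $|q-q'|\le c_0$, then under the prior $q$ the plug-in detector based on $q'$ satisfies $\E\ell^2\le CH^2(f_q,f_{q'})$.
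\end{lemma}
\begin{IEEEproof}
Choose $c_0\le1/12$ with $8C_0(16c_0)^\alpha\le1$. We may assume $q\ne q'$. Put $\mu=p_1+p_2$ and $z=p_2/\mu$, so that
\[qp_1-(1-q)p_2=(q-z)\mu,\qquad p_1-p_2=(1-2z)\mu.\]
Wherever $\ell>0$, the value $z$ lies between $q$ and $q'$, and $\ell f_q=|q-z|\mu$.

Suppose first that $|q-1/2|\ge2c_0$. Wherever $\ell>0$ we have $|1-2z|\ge2c_0$, and hence $|f_{q'}-f_q|\ge2c_0\ell f_q$. For $y\ge-1$, $(\sqrt{1+y}-1)^2\ge\min\{y^2,1\}/6$. It follows that $H^2(f_q,f_{q'})\ge\frac23c_0^2\,\E\ell^2$.

Now suppose that $|q-1/2|<2c_0$. Then $f_q,f_{q'}\ge\mu/4$, so $\ell\le4|q-q'|$. At each point of $S=\{|z-1/2|<c_0\}$, the value $z$ is within $4c_0$ of both $q$ and $q'$, and it differs from at least one of them. Under that prior, the gap at this point is at most $16c_0$. Applying (MA) to both priors gives $\int_S\mu\le8C_0(16c_0)^\alpha\le1$. Since $\int\mu=2$, we conclude that
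\[V(p)=\tfrac12\int|1-2z|\mu\ge c_0.\]
Thus $H(f_q,f_{q'})\ge c_0|q-q'|\ge c_0\ell/4$ at every point, which proves the lemma.
\end{IEEEproof}

Define the pseudometric $\rho$ on $[0,1]$ by
\[\rho^2(q,q')=nH^2(\mathrm{Ber}(q),\mathrm{Ber}(q'))+NH^2(f_q,f_{q'}).\]
The data processing inequality and the comparison with total variation give
\begin{equation}\label{eq:rho}
\rho^2(q,q')\ge(n+N)H^2(f_q,f_{q'}),\qquad\rho^2(q,q')\ge(n+u)(q-q')^2.
\end{equation}

Let $\bar q$ maximize the likelihood $L$ of all the training data over $[0,1]$. We control it by the classical Hellinger affinity argument. Given $y>0$, let $q'$ be the smallest point above $q$ with $\rho(q,q')\ge y$, if there is one. If $\bar q>q$ and $\rho(q,\bar q)\ge y$, then $q<q'\le\bar q$. Since $L$ is log-concave, this forces $L(q')\ge L(q)$. By Markov's inequality,
\[\P\big(L(q')\ge L(q)\big)\le\E\sqrt{L(q')/L(q)}\le e^{-\rho^2(q,q')/2}\le e^{-y^2/2}.\]
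The same argument applies below $q$. Hence $\P(\rho(q,\bar q)\ge y)\le2e^{-y^2/2}$.

Enumerate a countable dense subset of $\mathcal Q$, and let $\widetilde q$ be its first element with $\rho(\widetilde q,\bar q)\le\inf_{q'\in\mathcal Q}\rho(q',\bar q)+1$. Since $q\in\mathcal Q$, we have $\rho(q,\widetilde q)\le2\rho(q,\bar q)+1$. By \eqref{eq:rho},
\[\E H^2(f_q,f_{\widetilde q})\le\frac C{n+N},\qquad\P(|\widetilde q-q|>c_0)\le Ce^{-c(n+u)}.\]
Use the plug-in detector based on $\widetilde q$. When $|\widetilde q-q|\le c_0$, Lemma \ref{lem:hell} and \eqref{eq:interp} bound its excess risk, given the data, by $CH^{2\beta}(f_q,f_{\widetilde q})$. Otherwise its excess risk is at most $1$. Taking expectations and applying Jensen's inequality proves \eqref{eq:goal}.

\begin{thebibliography}{99}
\bibitem{JZN} J. Jiao, L. Zhang, and R. D. Nowak, ``Minimax-optimal bounds for detectors based on estimated prior probabilities,'' arXiv:1107.6027, 2011.
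\bibitem{MT} E. Mammen and A. B. Tsybakov, ``Smooth discrimination analysis,'' \emph{Ann. Statist.}, vol. 27, 1999.
\bibitem{Tsy} A. B. Tsybakov, ``Optimal aggregation of classifiers in statistical learning,'' \emph{Ann. Statist.}, vol. 32, 2004.
\bibitem{HVR} J. F. Hannan and J. R. Van Ryzin, ``Rate of convergence in the compound decision problem for two completely specified distributions,'' \emph{Ann. Math. Statist.}, vol. 36, 1965.
\bibitem{VR} J. R. Van Ryzin, ``The compound decision problem with $m\times n$ finite loss matrix,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{LWS} Z. C. Lipton, Y.-X. Wang, and A. Smola, ``Detecting and correcting for label shift with black box predictors,'' in \emph{Proc. ICML}, 2018.
\bibitem{Garg} S. Garg, Y. Wu, S. Balakrishnan, and Z. C. Lipton, ``A unified view of label shift estimation,'' arXiv:2003.07554, 2020.
\bibitem{MSB} S. Maity, Y. Sun, and M. Banerjee, ``Minimax optimal approaches to the label shift problem in non-parametric settings,'' arXiv:2003.10443, 2020.
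\bibitem{Reeve} H. W. J. Reeve, ``An adaptive transfer learning perspective on classification in non-stationary environments,'' arXiv:2405.18091, 2024.
\bibitem{KS} J. Kleinberg and M. Sandler, ``Using mixture models for collaborative filtering,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.
\bibitem{Arora} S. Arora, R. Ge, F. Koehler, T. Ma, and A. Moitra, ``Provable algorithms for inference in topic models,'' arXiv:1605.08491, 2016.
\bibitem{Bing} X. Bing, F. Bunea, S. Strimas-Mackey, and M. Wegkamp, ``Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations,'' arXiv:2107.05766, 2021.
\bibitem{DJT} J. Diestel, H. Jarchow, and A. Tonge, \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.
\bibitem{AT} J.-Y. Audibert and A. B. Tsybakov, ``Fast learning rates for plug-in classifiers,'' \emph{Ann. Statist.}, vol. 35, 2007.
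\bibitem{TsyBook} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
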